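# A SHORT PROOF OF THE ONE-SIDED STRONG LAW OF LARGE NUMBERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilat and Hill showed that for i.i.d. observations with a finite absolute moment of order greater than 1, certain rank-weighted averages converge almost surely to the mean and are eventually never below it. A short self-contained proof is given, under the same moment hypothesis and for the same range of weights. The only probabilistic tools are Markov's inequality and the first Borel–Cantelli lemma, and finite and infinite variance are treated together. The same method gives their one-sided Glivenko–Cantelli theorem.

*AMS subject classifications.* Primary 60F15; secondary 62G30.

*Key words and phrases.* One-sided strong laws, order statistics, Gini's mean difference, Glivenko–Cantelli theorem.

## 0. Introduction

The average of $n$ independent observations from a nondegenerate distribution with finite mean $\mu$ tends to $\mu$ almost surely, but it falls on each side of $\mu$ infinitely often. Gilat and Hill (1992) discovered that a slight transfer of weight from the small observations to the large ones removes this oscillation. Give the $i$th smallest observation the weight

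$$
w_{i,n}=\frac1n-\frac{n+1}{2n^\alpha}+\frac{i}{n^\alpha}. \tag{1}
$$

If the distribution has a finite absolute moment of order $1+\gamma$, where $\gamma>0$, and if $2<\alpha<\min\{2+\gamma/(1+\gamma),\,5/2\}$, then almost surely the weighted average tends to $\mu$ and is eventually at least $\mu$.

Their proof has two parts. The gain from reweighting is evaluated by a strong law for order statistics, which they derive from Kolmogorov's strong law, the Glivenko–Cantelli theorem and a smoothing argument. The error of the ordinary average is bounded by the law of the iterated logarithm when $\gamma\ge1$, and by a theorem of Feller (1946) when $\gamma<1$. One can shorten the text by quoting a strong law for $L$- or $U$-statistics for the first part [Hoeffding (1961), van Zwet (1980), Aaronson, Burton, Dehling, Gilat, Hill and Weiss (1996)] and the strong law of Marcinkiewicz and Zygmund (1937) for the second. This only moves the work into the quoted theorems.

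The purpose of this note is to give a proof that needs none of these results. The gain is a multiple of Gini's mean difference. Its limit is irrelevant, and the triangle inequality bounds it above and below by ordinary averages. The ordinary averages are then controlled by computing the expectation of one nonnegative product. No truncated variables, maximal inequalities or subsequences appear.

The ingredients have precedents. The product is the one by which Catoni (2012) bounded the deviations of his robust estimator of the mean, in the form adapted to moments of order less than 2 by Chen, Jin, Li and Xu (2021). Nonnegative products are also the basis of the game-theoretic proofs of strong laws in Shafer and Vovk (2001). The formula for the mean difference in terms of order statistics, and its comparison with the mean deviation, are classical [for the history of these statistics, see David (1998)]. The contribution here is the observation that these elementary facts suffice for the whole theorem.

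Section 1 proves the estimate for ordinary averages, and Section 2 deduces the one-sided strong law. Section 3, which is not needed for that result, applies the method to empirical distribution functions.

In what follows, $X,X_1,X_2,\dots$ are i.i.d. with distribution $F$, and $\mu=EX$ when the mean exists. The first $n$ observations have average $\bar X_n$, empirical distribution $F_n$ and order statistics $X_{1:n}\le\dots\le X_{n:n}$. The rank of $X_i$ among them, with ties broken arbitrarily, is $R_n(X_i)$. A distribution and its right-continuous distribution function share one symbol. "Eventually" means for all $n$ beyond an index that may depend on the sample point.

## 1. A rate of convergence in the strong law of large numbers

The conclusion of the following theorem is not new. It is weaker than the Marcinkiewicz–Zygmund law when $p<2$, and than the law of the iterated logarithm when $p=2$. Allowing the factor $\log n$ makes a direct proof possible, and costs nothing in Section 2.

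**THEOREM 1.1.** *If $E|X|^p<\infty$ for some $1<p\le2$, then almost surely*

$$
|\bar X_n-\mu|\le 2n^{1/p-1}\log n\qquad\text{eventually.}
$$

PROOF. Assume $\mu=0$, and put $m=E|X|^p$ and $h(y)=1+y+|y|^p$. Then $h\ge0$ on $\mathbb R$, because $|y|\le1+|y|^p$, and

$$
e^y\le1+y+y^2\le h(y)\qquad\text{for }|y|\le1. \tag{2}
$$

By independence, the nonnegative product $W_n=\prod_{i=1}^n h(X_i/n^{1/p})$ satisfies

$$
EW_n=(1+m/n)^n\le e^m. \tag{3}
$$

Hence $\sum_nP(W_n>n^2)<\infty$ by Markov's inequality. Also $\sum_nP(|X_n|^p>n)\le m$. By the Borel–Cantelli lemma, almost surely $W_n\le n^2$ and $|X_n|\le n^{1/p}$ eventually. Since $n^{1/p}$ increases to infinity, it follows that $\max_{i\le n}|X_i|\le n^{1/p}$ eventually. Thus, eventually, (2) applies to every factor of $W_n$, and

$$
\exp\Big(n^{-1/p}\sum_{i=1}^nX_i\Big)\le W_n\le n^2.
$$

Take logarithms, and repeat the argument with $-X$ in place of $X$. □

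## 2. The one-sided strong law of large numbers

**DEFINITION.** Following Gilat and Hill, write $r_n\to_+r$ if $r_n\to r$ and $r_n\ge r$ for all large $n$. Write $r_n\to_-r$ if $r_n\to r$ and $r_n\le r$ for all large $n$.

For $\alpha>2$ the weights (1) are positive and have sum 1. The corresponding weighted average is

$$
\hat S_n=\sum_{i=1}^nw_{i,n}X_{i:n}=\sum_{i=1}^n\Big(\frac1n-\frac{n+1}{2n^\alpha}+\frac{R_n(X_i)}{n^\alpha}\Big)X_i.
$$

The main result is Theorem 2.2 of Gilat and Hill (1992).

**THEOREM 2.1.** *Suppose that $\gamma>0$, $E|X|^{1+\gamma}<\infty$ and $2<\alpha<\min\{2+\gamma/(1+\gamma),\,5/2\}$. Then $\hat S_n\to_+\mu$ almost surely.*

PROOF. Since the weights have sum 1, assume $\mu=0$. Assume also $d=E|X|>0$, for otherwise $\hat S_n=0$ almost surely. Put

$$
A_n=\frac1n\sum_{i=1}^n|X_i|,\qquad D_n=\frac1{n^2}\sum_{i,j=1}^n|X_i-X_j|.
$$

In the sum $\sum_{i<j}(X_{j:n}-X_{i:n})=n^2D_n/2$, the coefficient of $X_{i:n}$ is $(i-1)-(n-i)=2i-n-1$. Comparison with (1) gives

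$$
\hat S_n=\bar X_n+\tfrac14n^{2-\alpha}D_n. \tag{4}
$$

By the triangle inequality,

$$
|X_i|-|\bar X_n|\le|X_i-\bar X_n|\le\frac1n\sum_{j=1}^n|X_i-X_j|\le|X_i|+A_n,
$$

and averaging over $i$ yields

$$
A_n-|\bar X_n|\le D_n\le2A_n. \tag{5}
$$

Let $p=\min\{1+\gamma,2\}$, so that the condition on $\alpha$ reads $0<\alpha-2<1-1/p$. Theorem 1.1, applied to $X$ and to $|X|$, shows that $n^{\alpha-2}\bar X_n\to0$ and $A_n\to d$ almost surely. By (4) and (5),

$$
\frac d4\le\liminf_{n\to\infty}n^{\alpha-2}\hat S_n\le\limsup_{n\to\infty}n^{\alpha-2}\hat S_n\le\frac d2\qquad\text{a.s.} \tag{6}
$$

The lower bound makes $\hat S_n$ eventually positive, and the upper bound then makes it tend to 0. □

REMARKS. Some rate for the ordinary average is implicit in any proof. Indeed, by (4), the conclusions of Theorem 2.1 for $X$ and for $-X$ together imply that $|\bar X_n-\mu|\le\frac14n^{2-\alpha}D_n$ eventually. The limit of $D_n$, on the other hand, is dispensable. The original proof finds it, and thereby shows that the scaled error in (6) converges to $\frac12[E(X_1\vee X_2)-\mu]$. That constant is not part of the theorem, and the present proof gives only the bounds (6).

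## 3. The one-sided Glivenko–Cantelli theorem

In this section $F$ is arbitrary, $2<\alpha<5/2$, and $\varepsilon_n=\frac12n^{2-\alpha}$.

**DEFINITION.** The *refined empirical distribution* $G_n$ assigns mass $w_{i,n}$ to $X_{i:n}$ for $1\le i\le n$. For a distribution $G$ and $0\le\beta\le1$, the upper quantile is the extended real number $Q_\beta(G)=\sup\{x:G(x)\le\beta\}$. If $G$ has an atom, $\operatorname{mode}(G)$ is the rightmost of its atoms of greatest mass.

The assertions about distribution functions, quantiles and modes all follow from one expansion.

**PROPOSITION 3.1.** *For every $F$ and every $\alpha\in(2,5/2)$, almost surely*

$$
G_n(x)=F(x)-\varepsilon_nF(x)\big(1-F(x)\big)+o(\varepsilon_n)\qquad\text{uniformly in }x. \tag{7}
$$

PROOF. As in Proposition 3.2 of Gilat and Hill (1992), adding the first $nF_n(x)$ weights gives $G_n=F_n-\varepsilon_nF_n(1-F_n)$. It is therefore enough to show that $\sup_x|F_n(x)-F(x)|=o(\varepsilon_n)$ almost surely.

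For an interval $I$, form the product $W_n$ of Section 1 with $p=2$, from the variables $\pm(1_I(X_i)-F(I))$. These are centered and bounded by 1, so (2), (3) and Markov's inequality give

$$
P\big(|F_n(I)-F(I)|>3n^{-1/2}\log n\big)\le2e\,n^{-3}.
$$

Apply this to the $2(n-1)$ half-lines $(-\infty,t_j)$ and $(-\infty,t_j]$, where $t_j=\inf\{x:F(x)\ge j/n\}$ and $1\le j<n$. By the Borel–Cantelli lemma, almost surely all the corresponding errors are eventually at most $3n^{-1/2}\log n$.

With $t_0=-\infty$ and $t_n=\infty$, every $x$ lies in some $[t_{j-1},t_j)$, and $F(t_j-)-F(t_{j-1})\le1/n$. By monotonicity, eventually

$$
\sup_x|F_n(x)-F(x)|\le3n^{-1/2}\log n+1/n,
$$

and the right side is $o(\varepsilon_n)$ because $\alpha<5/2$. □

The next result contains Theorem 3.3 of Gilat and Hill (1992).

**THEOREM 3.2.** *For every $F$ and every $\alpha\in(2,5/2)$, the following hold with probability 1:*

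(i) *$\sup_x|G_n(x)-F(x)|\to0$;*

(ii) *$G_n(x)\to_-F(x)$ for every $x\in\mathbb R$;*

(iii) *$Q_\beta(G_n)\to Q_\beta(F)$ for every $\beta\in[0,1]$;*

(iv) *if $F$ has an atom, then $\operatorname{mode}(G_n)=\operatorname{mode}(F)$ eventually;*

(v) *if $E|X|<\infty$, then the mean of $G_n$ tends to $\mu$.*

PROOF. (i) This is immediate from (7).

(ii) If $0<F(x)<1$, use (7). If $F(x)=1$, use (i) and $G_n\le1$. The set $\{x:F(x)=0\}$ is $F$-null, so almost surely it contains no observation, and then every $G_n$ vanishes on it.

(iii) For $\beta=1$ all the quantiles are $+\infty$, so let $\beta<1$. If $x<Q_\beta(F)$, then eventually $G_n(x)\le F(x)\le\beta$ by (ii), whence $Q_\beta(G_n)\ge x$. If $x>Q_\beta(F)$, then $F(x)>\beta$, so eventually $G_n(x)>\beta$, whence $Q_\beta(G_n)\le x$.

(iv) Since (7) is uniform, it also holds for left limits. Subtracting gives, uniformly in $x$,

$$
G_n(\{x\})=F(\{x\})\big[1+\varepsilon_n\big(F(x)+F(x-)-1\big)\big]+o(\varepsilon_n).
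$$

Finitely many points carry the greatest $F$-mass $q$, and all other points have mass at most some $q'<q$. Eventually, therefore, $G_n(\{x\})$ can be greatest only at one of these finitely many points. Among them $F(x)+F(x-)$ is strictly increasing in $x$, so the rightmost one is eventually the unique maximizer.

(v) The mean of $G_n$ is $\hat S_n$. Relations (4) and (5) hold for any real data, and they give $|\hat S_n-\bar X_n|\le\varepsilon_nA_n$. Kolmogorov's strong law, used only here, gives $\bar X_n\to\mu$ and $A_n\to E|X|$ almost surely, and (v) follows. □

REMARK. The exceptional null set in (ii) is the same for all $x$, but the index beyond which $G_n(x)\le F(x)$ may depend on $x$. This dependence cannot be removed in general. As in Example 3.4 of Gilat and Hill (1992), when $F$ is uniform on $(0,1)$, almost surely $G_n(X_{n:n})=1>F(X_{n:n})$ for every $n$.
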